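# AN ALGEBRAIC BARRIER FOR SUCCESSIVE APPROXIMATIONS OF SCALAR OPTIMAL RELAXED CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower bound is proved for all deterministic or randomised schemes that learn the running cost of an optimal control problem only along the trajectories of their trial controls. This class includes the sequential quadratic Hamiltonian method with any augmentation and any adaptive penalty rule. The problems considered have one state, one control, Young's double-well control cost, and a non-convex potential of time and state. For every sequence that decays faster than all powers of $1/k$, a random $C^\infty$ potential is constructed on which, for each such scheme, the residual of the maximum principle after $k$ sweeps almost surely stays above this sequence for large $k$. Every realisation has exactly one extremal. The result is sharp, since one scheme attains every algebraic order on all smooth potentials. The barrier disappears if the potential is convex in the state or the control cost is quadratic.

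**Mathematics Subject Classification.** 49K15, 49M05, 65K10, 65Y20.

*Keywords and phrases:* Young measure, Pontryagin maximum principle, successive approximations, sequential quadratic Hamiltonian method, lower complexity bounds.

## 1. Introduction

Young's generalized curves [19] provide solutions to control problems whose minimising sequences oscillate, and the Pontryagin maximum principle (PMP) suggests how to compute them. One integrates the state equation forward and the adjoint equation backward, and then uses the Hamilton–Pontryagin (HP) function to choose a new control. This strategy goes back to Krylov and Chernous'ko [13], and it was stabilised with a quadratic penalty by Sakawa and Shindo [16].

Annunziato and Borzì [1] extend the resulting sequential quadratic Hamiltonian (SQH) method to Young measures, using a Kullback–Leibler penalty with an adaptive weight. For problems with scalar state and scalar control, and without convexity assumptions, they prove a descent property of the update. Their leading example is Young's problem, with dynamics $y'=u$ and running cost $y^2+(u^2-1)^2$. Their analysis gives no rate of convergence, and it leaves much freedom in the penalty and its weight. It is our purpose to determine how much can be gained from this freedom, or from any other use of the information collected in the sweeps.

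Rates are known for particular methods under additional hypotheses. Feng and Lu [8] obtain the order $1/k$ for a mirror descent variant of successive approximations on convex problems, and a linear rate in the presence of a uniformly convex regularisation. Chizat [7] determines rates of Bregman gradient methods for convex problems in spaces of measures.

Bounds that hold for all methods belong to the oracle framework of Nemirovski and Yudin [14]. Algebraic lower bounds for finding stationary points are known in high dimension [5] and in the plane [11, 17], also for algorithms with few parallel rounds [20]. They transfer to control problems by using the hard function as a terminal cost, but this requires at least two state variables. In one variable, a stationary point on a bounded interval is found by bisection; see [6] for the whole line. Moreover, one sweep reveals the data along an entire curve in the $(x,y)$-plane. One may therefore expect that the scalar setting of [1] admits much faster schemes.

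We prove that this is false for the class obtained from Young's problem by replacing $y^2$ with a smooth potential $W(x,y)$. For schemes that learn $W$ only by sweeps, as defined in Section 3, *no rate that is faster than all powers of $1/k$ can be guaranteed on $C^\infty$ potentials*, whereas every power can. In particular, no such scheme converges linearly on the whole class, even with constants depending on the problem. For $C^r$ potentials, $r\ge2$, the best attainable order lies between $r-1$, up to a logarithm, and a constant multiple of $r$.

The hard problems have a unique extremal, so the obstruction is not caused by local minima. On the other hand, with the control cost $u^2$ the rate $e^{-c\sqrt k}$ is attainable for the same potentials. To our knowledge, this is the first algebraic lower bound for all sweep-based methods with a scalar state.

The main difficulty is that a scalar flow preserves order, so that hidden information cannot be stored by permuting regions of the state space. We overcome it with a commutator construction in the spirit of Barrington [3], which was carried over to groups of interval maps, such as Thompson's groups, in [2]. We also use Bennett's device of undoing an intermediate computation [4]. The construction keeps the distortion of the maps polynomially bounded. The role of such bounds for a particular parallel-in-time method is studied in [9].

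In the next section, we introduce the class of problems and the PMP residual. In Section 3, we define sweep schemes. Section 4 is devoted to a search problem on a tree that cannot be solved in few parallel rounds. In Section 5, this problem is encoded by increasing maps of the line, and in Section 6 such maps are realised by the extremal of a control problem. The lower bound, Theorem 7.1, is proved in Section 7, and the complementary upper bounds in Section 8. A short conclusion follows.

## 2. Young's problem with a potential

Let $K_{ad}=[-1,1]$ and $\Omega=[0,2]\times[-2,2]$. A relaxed control is a measurable family $\nu=(\nu_x)_{x\in[0,2]}$ of probability measures on $K_{ad}$. It is called regular if almost every $\nu_x$ is a Dirac measure.

**Problem 2.1.** Given $W\in C^2(\Omega)$ and $g(v)=(v^2-1)^2$, consider

$$
\begin{aligned}
&\min J(\nu):=\int_0^2\Big(W(x,y(x))+\int_{K_{ad}}g\,\mathrm d\nu_x\Big)\mathrm dx\\
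&\text{s.t.}\quad y'(x)=u(x):=\int_{K_{ad}}v\,\mathrm d\nu_x(v),\qquad y(0)=0 .
\end{aligned}
$$

The states form the compact set $\mathcal Y$ of $1$-Lipschitz functions vanishing at $0$. Each $y\in\mathcal Y$ is generated by exactly one relaxed control supported on $\{-1,1\}$, where $g$ vanishes. Hence an optimal relaxed control exists.

The HP function is $H=pv-W(x,y)-g(v)$, and the adjoint variable solves

$$
p'(x)=W_y(x,y(x)),\qquad p(2)=0 .
$$

We measure the violation of the maximum principle by the residual

$$
R(\nu):=\int_0^2\Big(\max_{v\in K_{ad}}H-\int H\,\mathrm d\nu_x\Big)\mathrm dx
=\int_0^2\Big(|p|-pu+\int g\,\mathrm d\nu_x\Big)\mathrm dx, \tag{2.1}
$$

and we call $\nu$ an extremal if $R(\nu)=0$. Notice that

$$
\int_0^2|p|\,|u-\operatorname{sign}p|\,\mathrm dx\le R(\nu). \tag{2.2}
$$

Let $L\ge1$ bound $|W_y|$ and $|W_{yy}|$, so that $R(\nu)\le6L$. If $\mu$ maximises the HP function associated with $\nu$, then Taylor's formula and integration by parts give

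$$
J(\nu+t(\mu-\nu))\le J(\nu)-tR(\nu)+6Lt^2,\qquad 0\le t\le1 .
$$

The choice $t=R(\nu)/(12L)$ yields

$$
J(\nu)-\min J\ge R(\nu)^2/(24L). \tag{2.3}
$$

Thus optimal controls are extremals, and a lower bound for the residual is also a lower bound for the error in the cost.

## 3. Successive approximations schemes

**Definition 3.1.** A *sweep* with the relaxed control $\nu$, whose state is $y$, returns $W$ and all its existing partial derivatives at all points $(x,y(x))$, $0\le x<2$. A *sweep scheme* performs sweeps with controls $\nu^1,\nu^2,\dots$, where $\nu^k$ is a measurable function of the previous answers and of a random seed independent of $W$. We write

$$
R_k:=\min_{i\le k}R(\nu^i).
$$

No restriction is placed on memory or on the computations between sweeps, and descent is not required. A method that stops is understood to repeat its last control.

A sweep determines $J(\nu)$, the adjoint variable, and the function $(x,v)\mapsto H(x,y(x),p(x),v)$. Therefore Algorithm 4.1 of [1] is a sweep scheme, with one sweep for each trial step. This remains true for any augmenting function and for any rule that selects the penalty from the computed quantities. For Problem 2.1, the definition also covers the methods of [13, 16, 18], momentum and quasi-Newton variants, and Newton-type methods that use derivatives of $W$ along earlier trajectories.

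The definition does not cover direct shooting, where $W$ is evaluated along a trajectory while that same trajectory is being chosen. Our bounds concern the number of sweeps and not the number of arithmetic operations.

## 4. A parallel search problem

We use an iterated version of the address function of query complexity. Fix $M=2^{64}$. A tree of height $0$ is a single leaf. A tree of height $h\ge1$ has $M+1$ subtrees $A,D_1,\dots,D_M$ of height $h-1$. The leaves carry independent labels, uniformly distributed in $\{1,\dots,M\}$.

The *value* of a leaf is its label, and this leaf is *relevant*. For $h\ge1$, let $\alpha$ be the value of $A$. The value of the tree is the value of $D_\alpha$, and its relevant leaves are those of $A$ and those of $D_\alpha$.

A *strategy* works in finitely many rounds. In round $t$, it chooses a set $Q_t$ of leaves and learns their labels. The choice may depend on an independent seed and on the earlier answers. The seed and the answers constitute its *view*.

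**Lemma 4.1.** *Suppose that a strategy uses $k$ rounds with $|Q_t|\le P$ on a tree of height $h$. Then the probability that it queries all relevant leaves is at most $\frac43\,kP^{1/32}(7/8)^h$.*

*Proof.* Let $\|\cdot\|$ be the $\ell^{32/31}$-norm on $\mathbb R^M$. On probability vectors, it ranges from $M^{-1/32}=1/4$, attained by the uniform vector, to $1$, attained by point masses. For an arbitrary strategy, let $\pi$ be the conditional law of the value given the final view, and define its gain and cost by

$$
\Gamma:=\mathbb E\|\pi\|-\tfrac14,\qquad X:=\mathbb E\sum_t|Q_t|^{1/32}.
$$

We prove by induction on $h$ that

$$
(8/7)^h\,\Gamma\le X. \tag{4.1}
$$

For $h=0$, the gain is $3/4$ times the probability that the leaf is queried, so (4.1) holds.

Let $h\ge1$, put $c=(8/7)^{h-1}$, and consider a strategy with $k$ rounds. Let $\mu_t$ be the law of $\alpha$ given the view $\mathcal F_t$ after $t$ rounds. Let $\sigma$ be the first $t\le k$ with $\|\mu_t\|\ge1/2$, and $\sigma=\infty$ if there is none. Write $X=X_1+X_2$, where $X_1$ collects the rounds $t\le\sigma$. Below we use that enlarging a view cannot decrease the gain, by Jensen's inequality.

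First, include the labels of $D_1,\dots,D_M$ in the seed, and stop after round $\min(\sigma,k)$. This defines a strategy for $A$ with cost at most $X_1$ and gain at least $\frac14\mathbb P(\sigma\le k)$. Hence

$$
c\,\mathbb P(\sigma\le k)\le4X_1. \tag{4.2}
$$

Next, include instead the labels of $A$ and of all $D_i$, $i\ne\alpha$, in the seed. The labels of $D_\alpha$ are independent, uniform, and independent of this seed, so we obtain a strategy for $D_\alpha$. The event $\{t\le\sigma\}$ and the set $Q_t$ are determined by $\mathcal F_{t-1}$. On this event, Hölder's inequality gives

$$
\mathbb E\big[|Q_t\cap D_\alpha|^{1/32}\,\big|\,\mathcal F_{t-1}\big]
=\sum_i\mu_{t-1}(i)\,|Q_t\cap D_i|^{1/32}\le\tfrac12|Q_t|^{1/32}.
$$

The induction hypothesis therefore yields

$$
c\,\Gamma\le X_1/2+X_2. \tag{4.3}
$$

The same argument shows that the gain $\Gamma'$ of the original strategy stopped after round $\min(\sigma,k)$ satisfies $c\,\Gamma'\le X_1/2$. Since $\Gamma\le\Gamma'+\frac34\mathbb P(\sigma\le k)$, we obtain $c\,\Gamma\le\frac72X_1$ from (4.2). Adding one seventh of this inequality to (4.3) proves (4.1).

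If all relevant leaves have been queried, the view determines the value and $\|\pi\|=1$. This event thus has probability at most $\frac43\Gamma$, and $X\le kP^{1/32}$. □

## 5. Encoding by increasing maps

In this section, a *map* is an increasing $C^\infty$ diffeomorphism of $\mathbb R$. It is *supported* in a set if it is the identity outside that set. A *word* is a finite sequence of maps, called letters, of which the rightmost acts first. Its *partial products* are the compositions of the first $n$ letters to act, and its *product* is the composition of all letters. The inverse word consists of the inverse letters in reverse order.

Put $B=50M$. Choose a smooth function $\phi$ with support in $(-13M,13M)$, equal to $1$ on $[-10M,10M]$, and with $|\phi'|\le1/(2M)$. Define the maps

$$
F_\beta(y)=y+\beta\big(\phi(y)-\phi(y-30M)\big),\qquad\beta=1,\dots,M .
$$

They are supported in $(-B,B)$ and satisfy

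$$
\int_{\mathbb R}(F_\beta(y)-y)\,\mathrm dy=\int_{\mathbb R}(y-F_\beta^{-1}(y))\,\mathrm dy=0, \tag{5.1}
$$

because both integrals are the signed area between the graph and the diagonal.

**Lemma 5.1.** *To each labelled tree of height $h$ one can assign a word $\mathbf w$, with letters supported in $(-B,B)$ and length $\ell_h$ independent of the labels, that has the following properties.*

1. *Its product equals $y+\beta$ on $[-10M,10M]$, where $\beta$ is the value of the tree.*
2. *There is an absolute constant $C$ such that $\ell_h$ and, for all partial products $\Phi$, the functions $\Phi'$, $1/\Phi'$ and $|\Phi''|$ are bounded by $C^{h+1}$. The derivatives of order $r\ge1$ of the letters and their inverses are bounded by $C_r(4B)^{hr}$.*
3. *Only $6^h$ letters, the data letters, depend on the labels. Each data letter has a set of leaves and, for each of these leaves, an interval called its box. The positions of the data letters, their leaves and the boxes are independent of the labels. The boxes of one letter have mutual distance at least $(4B)^{-h}$. On the box of a leaf with label $\beta$, the letter is an affine conjugate of $F_\beta^{\pm1}|_{(-B,B)}$, and outside the boxes it is the identity.*
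4. *Every relevant leaf belongs to a data letter immediately before which the orbit of $0$ is at the centre of the box of that leaf.*

*Proof.* Fix a map $U$ supported in $(-20M,20M)$ and a map $E$ supported in $(-B,B)$ such that

$$
U(y)=\tfrac43y\quad(|y|\le14M),\qquad E(y)=16By\quad(|y|\le\tfrac1{20}).
$$

The word of a leaf with label $\beta$ is $F_\beta$. For $h\ge1$, let $\mathbf a$ be the word of $A$. Conjugate the word of $D_i$ with $y\mapsto i+y/(4B)$, so that its letters are supported in $(i-\frac14,i+\frac14)$. These $M$ words have equal length and disjoint supports, and we merge them, letter by letter, into one word $\mathbf d$. We set

$$
\mathbf x=E\,\mathbf a^{-1}\mathbf d\,\mathbf a\,E^{-1},\qquad
\mathbf w=U^{-1}\mathbf x^{-1}U\,\mathbf x . \tag{5.2}
$$

Thus $\ell_h=6\ell_{h-1}+6$.

Let $\alpha$ and $\beta$ be the values of $A$ and $D_\alpha$. By induction, the five factors of $\mathbf x$ act on a point $|y|\le30M$ as follows:

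$$
y\mapsto\frac y{16B}\mapsto\alpha+\frac y{16B}\mapsto\alpha+\frac{y+4\beta}{16B}\mapsto\frac{y+4\beta}{16B}\mapsto y+4\beta .
$$

The image of $[-30M,30M]$ contains the support of $U$. Consequently, the product of $\mathbf x^{-1}U\mathbf x$ is $U(y+4\beta)-4\beta$ on the whole line, whatever $\mathbf x$ does elsewhere. The product of $\mathbf w$ is therefore

$$
S_\beta(y):=U^{-1}\big(U(y+4\beta)-4\beta\big).
$$

For $|y|\le10M$, the argument of $U^{-1}$ is $\frac43(y+\beta)=U(y+\beta)$. This proves property 1.

Notice that $S_\beta$ depends only on $\beta$: the commutator has removed the effect of all irrelevant subtrees. It follows that the products of the twelve factors $U^{\pm1}$, $E^{\pm1}$, $\mathbf a^{\pm1}$, $\mathbf d^{\pm1}$ of $\mathbf w$ belong to a finite set of maps independent of $h$.

A partial product of $\mathbf w$ consists of at most eleven complete factors followed by a partial product of one factor. Further, a partial product of an inverse word is a partial product of the original word composed with the inverse of its product. Since affine conjugation preserves bounds on first derivatives, the bound on $\Phi'$ and $1/\Phi'$ grows at most by a constant factor from one height to the next.

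Each letter consists of disjointly supported copies of $U^{\pm1}$, $E^{\pm1}$ or $F_\beta^{\pm1}$, rescaled by factors in $[(4B)^{-h},1]$. This gives the bounds on the letters. For $\Phi_n=T_n\circ\dots\circ T_1$, we have

$$
\frac{\Phi_n''}{\Phi_n'}=\sum_{i\le n}\Big(\frac{T_i''}{T_i'}\circ\Phi_{i-1}\Big)\Phi_{i-1}',
$$

which completes the proof of property 2 after enlarging $C$.

Property 3 follows by induction from (5.2), since the intervals $(i-\frac14,i+\frac14)$ have mutual distance at least $1/2$. Finally, the orbit of $0$ enters the first copy of $\mathbf a$ at $0$, and then enters $\mathbf d$ at $\alpha$, which is the origin of the copy of $D_\alpha$. This proves property 4 by induction. □

## 6. Realisation by an extremal

We now construct a potential whose extremal follows the orbit of a given sequence of maps.

**Assumption 6.1.** The points $1=z_0<z_1<\dots$ tend to $2$. The *stage* $[z_{n-1},z_n]$ has midpoint $x_n$ and length $2d_n$. The sequence $(d_n)$ and the weights $\kappa_n\in(0,1]$ are non-increasing, and $0<w_n\le d_{n+1}/2$. The maps $T_n$ have compact support and satisfy $|T_n(y)-y|\le d_n/10$, and $T_1=\mathrm{id}$.

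Put $e_n=(-1)^{n-1}$, $\Phi_0=\mathrm{id}$ and $\Phi_n=T_n\circ\dots\circ T_1$. Fix a smooth probability density $\rho$ with support in $(-1,1)$. For $n\ge1$, let

$$
I_n=[z_n-w_n,z_n+w_n],\qquad\rho_n(x)=\frac1{w_n}\rho\Big(\frac{x-z_n}{w_n}\Big),\qquad\chi_n(x)=\int_x^\infty\rho_n .
$$

Let $s_n(x)=-2e_n\kappa_n(x-x_n)$. We define a smooth function $s$ on $[1,2)$ by $s=\chi_ns_n+(1-\chi_n)s_{n+1}$ on $I_n$, and $s=s_n$ on the part of stage $n$ outside these intervals. Further, we set

$$
G_n(y)=\kappa_{n+1}\big(T_{n+1}(y)-y\big)-\kappa_n\big(y-T_n^{-1}(y)\big),\qquad V_n(y)=\int_{-\infty}^yG_n ,
$$

so that $|G_n|\le\kappa_nd_n/5$. The potential is given by

$$
W(x,y)=s'(x)\,y+\sum_{n\ge1}\rho_n(x)\,V_n\big(y-e_{n+1}(x-z_n)\big),\qquad1\le x<2. \tag{6.1}
$$

On $[0,1]$, we connect (6.1) to Young's problem. Choose a smooth $\omega$ with values in $[0,1]$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[\frac34,1]$. Put $y^*(x)=\max(x-\frac14,0)$ and $p^*=\omega\,(y^*)^2+(1-\omega)s_1$, and define

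$$
W(x,y)=\omega(x)y^2+\big((p^*)'(x)-2\omega(x)y^*(x)\big)y,\qquad0\le x\le1. \tag{6.2}
$$

Then $W=y^2$ for $x\le\frac12$, and $W=s_1'y$ near $x=1$. Hence $W$ is $C^\infty$ for $x<2$. In this section, we assume that it extends to a function in $C^2(\Omega)$; this is verified for our data in Section 7.

**Lemma 6.2.** *There is an absolute integer $\gamma\ge1$ with the following property. Let Assumption 6.1 hold, let $N\ge2$ and $T_N=\mathrm{id}$, and let $\Lambda\ge2$ bound $N$, $1/d_N$, $1/\kappa_N$, and $\Phi_n'$, $1/\Phi_n'$, $|\Phi_n''|$ for $n\le N$. If a relaxed control satisfies*

$$
\tau:=R(\nu)+\kappa_{N+1}\le\Lambda^{-\gamma},
$$

*then its state satisfies*

$$
\max_{[0,1]}|y-y^*|\le\Lambda^\gamma\tau^{1/6},\qquad
\max_{0\le n<N}\big|y(z_n)-\Phi_n(\tfrac34)\big|\le\Lambda^\gamma\tau^{1/6}.
$$

*Moreover, in each stage $n<N$, the adjoint variable has exactly one zero, where its sign changes from $e_n$ to $-e_n$.*

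*Proof.* In this proof, $X=O(Y)$ means $|X|\le\Lambda^cY$ with an absolute constant $c$. We write $R=R(\nu)$, $y_n=y(z_n)$ and

$$
c_n=p(x_n),\qquad q_n=c_n-\kappa_n\big(T_n(y_{n-1})-y_{n-1}\big).
$$

By the adjoint equation, $p=s_n+c_n$ on the part of stage $n$ outside the intervals $I_i$. On $I_n$, we have

$$
p(x)=s(x)+c_{n+1}-\int_x^{z_n+w_n}\rho_n(\xi)\,G_n\big(y(\xi)-e_{n+1}(\xi-z_n)\big)\,\mathrm d\xi. \tag{6.3}
$$

In particular, $|c_n-c_{n+1}|\le\sup|G_n|$. Since $c_n\to p(2)=0$, $T_N=\mathrm{id}$ and $\sum d_n=\frac12$, summation gives

$$
|q_N|=|c_N|\le\kappa_{N+1}. \tag{6.4}
$$

*Step 1: the sign of $p$ on $I_n$.* On $I_n$, we have

$$
e_{n+1}s\ge\chi_n\kappa_nd_n+(1-\chi_n)\kappa_{n+1}d_{n+1},
$$

and the integral in (6.3) is at most $\chi_n\kappa_nd_n/5$ in absolute value. As $\kappa_nd_n$ is non-increasing, it follows that

$$
|c_{n+1}|\le\tfrac15\kappa_{n+1}d_{n+1}\quad\Longrightarrow\quad e_{n+1}p\ge\tfrac35\kappa_{n+1}d_{n+1}\ \text{ on }I_n. \tag{6.5}
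$$

*Step 2: one stage.* Let $1\le n<N$, and suppose that $|q_{n+1}|+\sqrt R\le\Lambda^{-c}$ for a sufficiently large absolute $c$. Then (6.5) applies, and (2.2) gives $y(x)-e_{n+1}(x-z_n)=y_n+O(R)$ on $I_n$. Since $G_n'=O(1)$, we obtain

$$
c_n=c_{n+1}-G_n(y_n)+O(R)=q_{n+1}+\kappa_n\big(y_n-T_n^{-1}(y_n)\big)+O(R). \tag{6.6}
$$

Thus $|c_n|\le\kappa_nd_n/5$, and for $n\ge2$ the implication (6.5) applies to $I_{n-1}$ as well. On the remaining part of stage $n$, we have

$$
p(x)=-2e_n\kappa_n(x-\xi_n),\qquad\xi_n=x_n+\frac{e_nc_n}{2\kappa_n},\qquad|\xi_n-x_n|\le\frac{d_n}{10}.
$$

This proves the statement about the sign of $p$ in stage $n$.

Treating $|x-\xi_n|\le\sqrt R$ separately and using (2.2) elsewhere, we see that the integral of $|u-\operatorname{sign}p|$ over the stage is $O(\sqrt R)$. The integral of $\operatorname{sign}p$ is $c_n/\kappa_n$. Hence $c_n=\kappa_n(y_n-y_{n-1})+O(\sqrt R)$.

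We insert this relation in (6.6) and in the definition of $q_n$. In terms of $\zeta_n=\Phi_n^{-1}(y_n)$, the result is

$$
\begin{aligned}
q_{n+1}&=\kappa_n\big(\Phi_{n-1}(\zeta_n)-\Phi_{n-1}(\zeta_{n-1})\big)+O(\sqrt R),\\
q_n&=\kappa_n\big(\Phi_n(\zeta_n)-\Phi_n(\zeta_{n-1})\big)+O(\sqrt R).
\end{aligned}
$$

The first equation shows that $\Delta_n:=\zeta_n-\zeta_{n-1}=O(|q_{n+1}|+\sqrt R)$. Now, define $P_n=q_n\Phi_{n-1}'(\zeta_{n-1})$. By Taylor's formula, both $P_n$ and $P_{n+1}$ are of the form

$$
\kappa_n\Phi_{n-1}'(\zeta_n)\,\Phi_n'(\zeta_n)\,\Delta_n+O(\Delta_n^2+\sqrt R).
$$

Therefore there is a number $K\ge1$, which is an absolute power of $\Lambda$, such that $|P_{n+1}|+\sqrt R\le1/K$ implies the conclusions of this step and

$$
|P_n-P_{n+1}|\le K(P_{n+1}^2+\sqrt R),\qquad|\Delta_n|\le K(|P_{n+1}|+\sqrt R). \tag{6.7}
$$

*Step 3: all stages.* Put $\varepsilon=|P_N|+NK\sqrt R$. By (6.4), $\varepsilon=O(\sqrt\tau)$, so $4NK\varepsilon\le1$ if $\gamma$ is large enough. Backward induction with (6.7) gives

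$$
|P_n|\le|P_N|+NK(4\varepsilon^2+\sqrt R)\le2\varepsilon,\qquad1\le n\le N,
$$

where the hypothesis of (6.7) is preserved because $3\varepsilon\le1/K$. Since $T_1=\mathrm{id}$, we conclude that

$$
c_1=P_1=O(\sqrt\tau),\qquad\zeta_n-y(1)=O(\sqrt\tau)\quad(0\le n<N). \tag{6.8}
$$

*Step 4: the interval $[0,1]$.* Let $\delta y=y-y^*$, $\delta p=p-p^*$ and $u^*=(y^*)'$. By (6.2), we have $\delta p'=2\omega\,\delta y$, while $\delta y(0)=0$ and $\delta p(1)=c_1$. Moreover, $pu^*\le|p|$ and $p^*u^*=p^*\ge0$, so that

$$
\delta p\,(u-u^*)\ge p^*(1-u)-(|p|-pu).
$$

Integration of $(\delta p\,\delta y)'$ now yields

$$
2\int_0^1\omega\,\delta y^2\,\mathrm dx+\int_0^1p^*(1-u)\,\mathrm dx\le R+2|c_1|=O(\sqrt\tau).
$$

As $|\delta y'|\le2$, we have $|\delta y|^3\le6\int_0^{1/2}\delta y^2\,\mathrm dx$ on $[0,\frac12]$. On $[\frac12,1]$, we have $|\delta y'|=1-u$ and $p^*\ge\min(\frac1{16},2\kappa_1d_1)$. Hence $\delta y=O(\tau^{1/6})$ on $[0,1]$.

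Since $y^*(1)=\frac34$, (6.8) gives $y_n-\Phi_n(\frac34)=O(\tau^{1/6})$. The lemma follows after enlarging $\gamma$. □

## 7. The lower bound

**Theorem 7.1.** *There is an absolute constant $C_*$ with the following property. Consider either of the cases*

* *(a) $r=\infty$, and $(\eta_k)$ is a positive sequence with $k^n\eta_k\to0$ for every $n$;*
* *(b) $2\le r<\infty$ is an integer, and $\eta_k=k^{-C_*r}$.*

*Then there is a random potential $W\in C^r(\Omega)$, with deterministic bounds on each derivative of order at most $r$, such that:*

1. *Every realisation satisfies $W(x,y)=y^2$ for $x\le\frac12$, and Problem 2.1 has exactly one extremal. It is the optimal relaxed control, and it equals $\frac12(\delta_{-1}+\delta_1)$ on $[0,\frac14]$. In particular, there is no regular optimal control.*
2. *For every sweep scheme, almost surely, $R_k\ge\eta_k$ for all sufficiently large $k$.*

*Proof.* Put $\lambda=6\gamma+7$ and $m_j=\lambda^j$, $j\ge1$. Let $(r_j)$ be a non-decreasing sequence with $r_j\ge1$, to be chosen at the end.

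*Construction.* For each $j$, take an independently labelled tree of height $m_j$, with word $\mathbf w_j$ from Lemma 5.1. Divide $[1,2)$ into consecutive blocks of length $2^{-j}$. Divide block $j$ into $2\ell_{m_j}+2$ stages of equal length $2d^{(j)}$, and let $N_j$ be the index of its last stage.

The maps $T_n$ of block $j$ are the letters of $\mathrm{id}\;\mathbf w_j^{-1}\mathbf w_j\;\mathrm{id}$, taken in their order of action and conjugated with

$$
y\mapsto\tfrac34+a_jy,\qquad a_j=d^{(j)}/(20B).
$$

They are supported in an interval of length $d^{(j)}/10$. Each block has the identity as its product, and each $\Phi_n$ is a conjugate of a partial product of some $\mathbf w_j$.

By Lemma 5.1 and $m_j\ge j$, there is an absolute $b\ge2$ such that $\theta_j:=b^{m_j}$ exceeds

$$
N_j,\qquad2/d^{(j)},\qquad6(4B)^{m_j}/a_j,\qquad\text{and}\qquad\Phi_n',\ 1/\Phi_n',\ |\Phi_n''|\quad(n\le N_j).
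$$

Put $\Lambda_j=\theta_j^{r_j}$. We choose $\kappa_n=1/\Lambda_j$ if stage $n$ lies in block $j$, and $w_n=1/\theta_j$ if stage $n+1$ lies in block $j$. Then Assumption 6.1 holds, and we define $W$ by (6.1)–(6.2).

*Regularity.* Notice that $\theta_{j+1}=\theta_j^\lambda$. On block $j\ge2$, the weights occurring in (6.1) are at most $1/\Lambda_{j-1}$, and the widths are at least $1/\theta_{j+1}$. The derivatives of order $i\ge1$ of the maps and their inverses are at most $C_i\theta_j^i$. Hence, for $|y|\le2$, the derivatives of $W$ of order at most $i$ are bounded on this block by

$$
C_i'\,\Lambda_{j-1}^{-1}\theta_{j+1}^{\,i+1}=C_i'\,\theta_{j-1}^{\,\lambda^2(i+1)-r_{j-1}}. \tag{7.1}
$$

If $r_j>\lambda^2(i+1)$ for large $j$, these bounds tend to zero, and $W(2,\cdot)=0$ defines an extension in $C^i(\Omega)$. Our choices of $(r_j)$ will ensure this for $i=2$.

We may thus apply Lemma 6.2 with $N=N_j$ and $\Lambda=\Lambda_j$. Since $\kappa_{N_j+1}\le\Lambda_j^{-\lambda}$, the bound $R(\nu)\le\Lambda_j^{-\lambda}$ implies $\tau\le\Lambda_j^{-6\gamma-6}$. Therefore

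$$
R(\nu)\le\Lambda_j^{-\lambda}\quad\Longrightarrow\quad
\max_{[0,1]}|y-y^*|\le\frac1{\theta_j},\quad
\max_{n<N_j}\big|y(z_n)-\Phi_n(\tfrac34)\big|\le\frac1{\theta_j}. \tag{7.2}
$$

*Uniqueness.* If $R(\nu)=0$, then (7.2) holds for all $j$. Thus $y=y^*$ on $[0,1]$ and $y(z_n)=\Phi_n(\frac34)$ for all $n$. By Lemma 6.2 and (2.2), the slope of $y$ switches exactly once in stage $n$, from $e_n$ to $-e_n$. Hence $y$ is uniquely determined.

By (2.1), $\nu_x$ is supported on $\{-1,1\}$, so $\nu$ is determined by $y$. An optimal control exists and is an extremal, which proves statement 1.

*Reduction to the search problem.* Fix $j$ and a sweep scheme, and include the labels of all other trees in the seed. Block $j$ contains $2\cdot6^{m_j}$ data letters, none of them in its first or last stage.

Given a sweep with state $y$, we query, for each data letter $T_n$ of this block, those of its leaves whose conjugated boxes meet one of the two intervals

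$$
\big[y(z_i)-3/\theta_j,\ y(z_i)+3/\theta_j\big],\qquad i=n-1,\ n. \tag{7.3}
$$

The boxes of $T_n$ have mutual distance at least $a_j(4B)^{-m_j}>6/\theta_j$. Therefore at most $4\cdot6^{m_j}$ leaves are queried in total.

These labels determine the answer of the sweep. Indeed, $T_n$ enters $W$ only through $V_{n-1}$ and $V_n$. Along the trajectory, the argument of $V_i$ on $I_i$ stays within $2/\theta_j$ of $y(z_i)$. By (5.1), a box that does not meet (7.3) contributes nothing to $V_i$ on that interval. Thus the scheme defines a strategy for the $j$th tree, with one round for each sweep.

If a sweep has residual at most $\Lambda_j^{-\lambda}$, then (7.2) and property 4 of Lemma 5.1 show that it queries every relevant leaf. Since $\frac78\,6^{1/32}<0.93$, Lemma 4.1 gives

$$
\mathbb P\big(R_k\le\Lambda_j^{-\lambda}\big)\le2k\cdot0.93^{m_j}.
$$

For $k=k_j:=\lfloor1.05^{m_j}\rfloor$, the right-hand side is summable in $j$. By the Borel–Cantelli lemma, almost surely $R_{k_j}>\Lambda_j^{-\lambda}$ for all large $j$.

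If $k_{j-1}<k\le k_j$, then $k\ge1.05^{m_{j-1}}$, while $\Lambda_j^\lambda=b^{\lambda^2m_{j-1}r_j}$. With $C_0=\lambda^2\log b/\log1.05$, we obtain almost surely, for all large $j$,

$$
R_k\ge k^{-C_0r_j},\qquad k_{j-1}<k\le k_j. \tag{7.4}
$$

*Choice of the exponents.* In case (b), take $r_j=2\lambda^2r$. Then (7.1) and (7.4) prove the claim with $C_*=2\lambda^2C_0$. In case (a), put $k_0=1$ and

$$
r_j=\max\Big(1,\ \inf_{k>k_{j-1}}\frac{\log(1/\eta_k)}{C_0\log k}\Big).
$$

This sequence is non-decreasing and tends to infinity. Hence $W\in C^\infty(\Omega)$ by (7.1), and (7.4) gives $R_k\ge\eta_k$ for large $k$. □

**Corollary 7.2.** *Let $(\eta_k)$ be as in case (a). For every countable family of deterministic sweep schemes, there is one potential $W\in C^\infty(\Omega)$, with a unique extremal, on which each of these schemes satisfies $J(\nu^k)-\min J\ge\eta_k$ for all large $k$.*

*Proof.* Apply Theorem 7.1 to $\eta_k^{1/3}$, intersect countably many events of probability one, and use (2.3). □

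The choice $\eta_k=e^{-(\log k)^2}$ shows that no augmentation and no adaptive penalty rule within Definition 3.1 makes the SQH method linearly convergent on all smooth instances of Problem 2.1.

## 8. Attainable rates

The next result shows that the decay condition in case (a) cannot be weakened, and that convexity in either the state or the control, in the forms stated below, removes the barrier. The schemes use classical ideas: interpolation, proximity scaling as in Hochbaum and Shanthikumar [10], and shooting emulated by Picard iteration. They serve to count sweeps, and we make no claim about their practical efficiency.

**Theorem 8.1.** *In each of the following cases, there is a deterministic sweep scheme with the stated rate. The constants may depend on $W$.*

1. *For Problem 2.1, one scheme gives $R_k=O(k^{1-r}\log k)$ for every $r\ge2$ and every $W\in C^r(\Omega)$.*
2. *For Problem 2.1 with $W$ convex in $y$, we have $R_k=O(2^{-k/4})$.*
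3. *Replace the control cost by $g(v)=v^2$, define $R$ by the first expression in (2.1), and let a bound $L$ on $|W_y|$ and $|W_{yy}|$ be given. Then $R_k=O(e^{-c\sqrt k})$ with some $c>0$.*

*Proof.* 1. Perform sweeps with the constant controls $v_1,\dots,v_n$ given by the Chebyshev nodes in $[-1,1]$. For each $x>0$, interpolate $v\mapsto W_y(x,vx)$ at these nodes. The best polynomial approximation of degree less than $n$ to a $C^{r-1}$ function has error $O(n^{1-r})$, and the Lebesgue constant of these nodes is $O(\log n)$; see [15]. After integration in $y$, we obtain a known function $\widetilde W$ with

$$
|\widetilde W_y-W_y|\le\varepsilon_n=O(n^{1-r}\log n),\qquad|y|\le x.
$$

An optimal control for $\widetilde W$ exists by compactness of $\mathcal Y$, and its residual for $\widetilde W$ vanishes by the first variation. Its adjoint variables for $W$ and $\widetilde W$ differ by at most $2\varepsilon_n$, so its residual for $W$ is at most $8\varepsilon_n$. We perform a sweep with this control, and repeat the procedure for $n=2,4,8,\dots$.

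2. We use controls supported on $\{-1,1\}$ and identify them with their states. Suppose that $z\in\mathcal Y$ is within uniform distance $2h$ of a minimiser $\bar y$; initially, $z=0$ and $h=1$. Let $z^\pm\in\mathcal Y$ be the pointwise projections of $z\pm h$ onto $[-x,x]$, and perform these two sweeps.

Define $\widetilde W(x,\cdot)$ to vanish at $z(x)$, with slope $W_y(x,z^+(x))$ above this point and slope $W_y(x,z^-(x))$ below it. If $|t|\le x$ and $|t-z(x)|\le2h$, the slope of $\widetilde W$ at $t$ equals $W_y(x,t')$ for some $t'$ with $|t'-t|\le h$. Let $\tilde y$ minimise $\int\widetilde W(x,y)\,\mathrm dx$ over

$$
\mathcal Z=\{y\in\mathcal Y:\ \|y-z\|_\infty\le2h\}.
$$

Let $y^\circ$ be the projection of $\bar y$ onto $[\tilde y-h,\tilde y+h]$, and $\hat y$ the projection of $\tilde y$ onto $[\bar y-h,\bar y+h]$. Both belong to $\mathcal Z$. Where $\bar y>\tilde y+h$, convexity gives

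$$
W(x,\bar y)-W(x,y^\circ)=\int_{\tilde y}^{\hat y}W_y(x,t+h)\,\mathrm dt\ge\widetilde W(x,\hat y)-\widetilde W(x,\tilde y).
$$

The inequality between the outer terms holds by symmetry where $\bar y<\tilde y-h$, and both terms vanish elsewhere. The integral of the right-hand side is non-negative, so $y^\circ$ is a minimiser within distance $h$ of $\tilde y$.

Thus two sweeps halve the distance bound. Since $z^\pm$ are within $3h$ of a minimiser, the error in the cost is $O(2^{-k/2})$, and (2.3) gives the claim.

3. The HP function is now maximised by $\Pi(p)$, the projection of $p/2$ onto $[-1,1]$, which is Lipschitz continuous. For $|t|\le2L$, consider

$$
y'=\Pi(q),\qquad q'=W_y(x,y),\qquad y(0)=0,\quad q(0)=t.
$$

The function $\Psi(t):=q(2)$ is Lipschitz continuous, and $\Psi(-2L)\le0\le\Psi(2L)$. Each Picard step

$$
u^{i+1}(x)=\Pi\Big(t+\int_0^xW_y(\xi,y^i(\xi))\,\mathrm d\xi\Big)
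$$

requires one sweep, and the uniform error of $u^i$ is at most $2(2L)^i/(2i)!$. Hence $n$ sweeps determine $\Pi(q)$ and $\Psi(t)$ up to $O(2^{-n})$.

Perform $n$ bisection steps with these approximate values. The final interval has length $4L\,2^{-n}$, with $\Psi\le O(2^{-n})$ at its left end and $\Psi\ge-O(2^{-n})$ at its right end. Therefore $\Psi=O(2^{-n})$ on this interval. The adjoint variable of the last control is $q-\Psi(t)+O(2^{-n})$, so its residual is $O(2^{-n})$. This takes $n^2$ sweeps, and repetition for $n=2,4,8,\dots$ proves the claim. □

Statement 3 applies to all potentials of Theorem 7.1. The two problems differ in the maximised HP function: for Young's double well it is $|p|-W$, so that an arbitrarily small adjoint variable produces a control of full size. This is the property used in Section 6. The hidden information is carried by the bang-bang part of the extremal on $[1,2)$, while the arc on $[0,\frac14]$ ensures that relaxation is necessary.

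## 9. Conclusion

This work determined which rates can be guaranteed by sweep schemes for Young's problem with a smooth potential. Every algebraic order is attainable, and no rate faster than all algebraic orders is, even when the maximum principle has a unique solution. This limits every modification of the SQH method that continues to obtain its information from state and adjoint sweeps. Faster rates were shown to be attainable for potentials that are convex in the state, and for a quadratic control cost.

For $C^r$ potentials, the optimal order was found only up to a constant factor, and our constant $C_*$ is very large. The exact order, and the case of real analytic potentials, remain open.

## References

[1] M. Annunziato and A. Borzì, A sequential quadratic Hamiltonian scheme to compute optimal relaxed controls. *ESAIM: COCV* **27** (2021) 49.

[2] L. Bartholdi, M. Figelius, M. Lohrey and A. Weiß, Groups with ALOGTIME-hard word problems and PSPACE-complete circuit value problems. In *35th Computational Complexity Conference* (2020).

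[3] D.A. Barrington, Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. Syst. Sci.* **38** (1989) 150–164.

[4] C.H. Bennett, Logical reversibility of computation. *IBM J. Res. Dev.* **17** (1973) 525–532.

[5] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I. *Math. Program.* **184** (2020) 71–120.

[6] S. Chewi, S. Bubeck and A. Salim, On the complexity of finding stationary points of smooth functions in one dimension. *Proc. Mach. Learn. Res.* **201** (2023) 358–374.

[7] L. Chizat, Convergence rates of gradient methods for convex optimization in the space of measures. *Open J. Math. Optim.* **3** (2022).

[8] Y. Feng and J. Lu, Mirror descent for deterministic optimal control. Preprint arXiv:2605.02653 (2026).

[9] X. Gonzalez, L. Kozachkov, D.M. Zoltowski, K.L. Clarkson and S. Linderman, Predictability enables parallelization of nonlinear state space models. Preprint arXiv:2508.16817 (2025).

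[10] D.S. Hochbaum and J.G. Shanthikumar, Convex separable optimization is not much harder than linear optimization. *J. ACM* **37** (1990) 843–862.

[11] A. Hollender and M. Zampetakis, The computational complexity of finding stationary points in non-convex optimization. *Math. Program.* **213** (2025) 281–341.

[12] L.S. Pontryagin, V.G. Boltyanskiĭ, R.V. Gamkrelidze and E.F. Mishchenko, *The Mathematical Theory of Optimal Processes*. Wiley, New York (1962).

[13] I.A. Krylov and F.L. Chernous'ko, On a method of successive approximations for the solution of problems of optimal control. *USSR Comput. Math. Math. Phys.* **2** (1963) 1371–1382.

[14] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York (1983).

[15] T.J. Rivlin, *An Introduction to the Approximation of Functions*. Dover, New York (1981).

[16] Y. Sakawa and Y. Shindo, On global convergence of an algorithm for optimal control. *IEEE Trans. Autom. Control* **25** (1980) 1149–1153.

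[17] S.A. Vavasis, Black-box complexity of local minimization. *SIAM J. Optim.* **3** (1993) 60–80.

[18] Y. Wardi, M. Egerstedt and M.U. Qureshi, Hamiltonian-based algorithm for relaxed optimal control. In *55th IEEE Conference on Decision and Control* (2016) 7222–7227.

[19] L.C. Young, *Lectures on the Calculus of Variations and Optimal Control Theory*. Saunders, Philadelphia (1969).

[20] H. Zhou, A. Han, A. Takeda and M. Sugiyama, The adaptive complexity of finding a stationary point. Preprint arXiv:2505.09045 (2025).
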